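\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newenvironment{remark}{\smallskip\noindent{\bf Remark:}}{\smallskip}

\def\x{\mathbf x}
\def\y{\mathbf y}
\def\z{\mathbf z}
\def\w{\mathbf w}
\def\e{\mathbf e}
\def\g{\mathbf g}
\def\uu{\mathbf u}
\def\vv{\mathbf v}
\def\rr{\mathbf r}
\def\one{\mathbf 1}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Id{\mathbb I}
\def\PPP{\mathcal P}
\def\EEE{\mathcal E}
\def\LLL{\mathcal L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{\Large The Null Space of Random Kernel Matrices\\ and an All-or-Nothing Law for Privacy}
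\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coefficients of kernel ridge regression can reveal the sensitive labels on which the model was trained. Kasiviswanathan and Rudelson used the spectral norm of a random kernel matrix to bound from below the noise that must be added to these coefficients. We ask how much noise is actually needed. For polynomial kernels, the answer depends on the opposite end of the spectrum.

The degree-$p$ kernel matrix of $n$ points in $\R^d$ is singular once $n$ exceeds $N=\binom{d+p}{p}$. For points drawn from a well-conditioned log-concave distribution, we show that its null space obeys nearly the same small ball estimate as a uniformly random subspace. The estimate remains valid when $n/N\to1$, and for test vectors whose entries depend on the corresponding points.

As an application, we find the noise threshold for attribute privacy. For fixed kernel and ridge parameters, and binary labels of conditional entropy $H$, it is $d^{-p}+2^{-Hn/(n-N)_+}$ up to a factor $d^{o(1)}$. Below this level, every mechanism reveals all the labels exactly. Above it, independent uniform noise leaves an attacker a vanishing advantage over guessing from the public data. The threshold rises from $d^{-p}$ to $d^{-o(1)}$ while the sample grows by a factor of only $1+o(1)$.
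\end{abstract}

\section{Introduction}
Kernel ridge regression fits a nonlinear model by solving one linear system. Given points $\x_1,\dots,\x_n\in\R^d$, labels $\y\in\{0,1\}^n$, and a kernel function $\kappa$, one forms the {\em kernel matrix} $K_{ij}=\kappa(\x_i,\x_j)$ and computes the coefficient vector
\[ \alpha^\star=(K+\lambda\Id_n)^{-1}\y . \]
Suppose that the points are public, the labels are sensitive, and each coefficient is published with error at most $\beta$. Kasiviswanathan and Rudelson~\cite{KR15} showed that almost all labels can be reconstructed if $\beta=o(1/(\|K\|+\lambda))$, and they bounded $\|K\|$ for random points. For the polynomial kernel of degree $p$, they concluded that privacy requires noise of order at least $1/(nd^p+\lambda)$.

In this paper, we determine the noise that is necessary and sufficient for the polynomial kernel. No estimate of the spectral norm can do this. The quantity $1/(\|K\|+\lambda)$ decreases as records are added, while the true threshold turns out to increase, and abruptly so. The cause is the {\em null space} of $K$, which appears when $n$ passes $N=\binom{d+p}{p}$. If $Q$ is the projection onto it, then $Q\alpha^\star=Q\y/\lambda$. The coefficients therefore contain $m=n-N$ linear measurements of the labels that the kernel does not attenuate. To know what these measurements reveal, we need the probability that $Q\y$ and $Q\y'$ nearly coincide for two different labelings.

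For a uniformly random subspace of dimension $m$, a unit vector has a projection shorter than $\epsilon$ with probability about $\epsilon^m$. Our main result on random kernel matrices (Theorem~\ref{thm:null}) is that the null space of $K$ satisfies such a bound with exponent $(1-o(1))m$. This is so although the null space is a function of only $nd$ random numbers, which for $p\ge2$ is far below the dimension of the Grassmannian. The usual anticoncentration inequality for polynomials would give the exponent $m/p$, which is too weak to locate the threshold. We avoid this loss by using gradients. When $n\approx N$, the sample barely determines the values of a polynomial, but it oversamples the gradient by a factor of order $d$. As a result, {\em every} polynomial has a large gradient at almost all sample points, and where its gradient is large a polynomial is as anticoncentrated as a linear function.

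\paragraph{Applications.} Let the records $(\x_i,y_i)$ be i.i.d., with arbitrary dependence between $\x_i$ and $y_i$, and let $H$ be the conditional entropy of $y_i$ given $\x_i$, in bits. For the kernel $(a\langle\x,\x'\rangle+b)^p$, put
\begin{equation}\label{eq:star}
\beta^\star=\frac{1}{(ad)^p+\lambda}+\frac{2^{-Hn/(n-N)}}{\lambda},
\end{equation}
where the second term is omitted if $n\le N$. Theorem~\ref{thm:main} shows that $\beta^\star$ is an all-or-nothing threshold. If $\beta\le\beta^\star/(\log d)^{C}$, then every mechanism with error $\beta$ allows exact recovery of $\y$. If $\beta\ge\beta^\star(\log d)^{\omega(1)}$, then adding uniform noise on $[-\beta,\beta]$ reveals $o(1)$ bits about any given label. The logarithms are not needed when $n\le N$ or $n\ge2N$. For fixed $a,b,\lambda$ and $s>0$, the orders of magnitude are as follows (logarithms are to base two).
\begin{center}
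\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
 & $d\le n\le N$ & $n=N(1+s/\log d)$ & $n\ge 2N$\\ \hline
Lower bound proved in~\cite{KR15} & $1/(nd^p)$ & $d^{-2p}$ & $1/(nd^p)$\\
Threshold $\beta^\star$ & $d^{-p}$ & $d^{-\min\{p,\,H/s\}}$ & $1$
\end{tabular}
\end{center}
For example, take noise $d^{-\tau}$ with $0<\tau<p$. It protects each label if $s<H/\tau$, and it protects none if $s>H/\tau$. In the first case the noise can be polynomially smaller than the coefficients themselves.\footnote{For uniformly random labels, $\E\|\alpha^\star\|^2/n\ge\E\|Q\y\|^2/(n\lambda^2)=m/(4n\lambda^2)$, which is of order $1/\log d$ here.}

The attack that reaches the threshold is an exhaustive search. We also give a polynomial time attack, valid for any kernel and any points, in which $\|K\|$ is replaced by the average eigenvalue of $K$. For labels that are noisy at every point, it recovers almost all of them at noise $o(\beta^\star)$ when $n\le N$ or $n/N\to\infty$.

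\subsection{Comparison with Related Work}
The closest work is~\cite{KR15}. We know of no later improvement of its privacy bound, and of no matching mechanism. Its attack is efficient, applies to every $\y$, and is analyzed for all subgaussian points. Our sharp threshold is for random labels and for a smaller class of distributions, which still allows dependent coordinates. A remark after Theorem~\ref{thm:main} treats all balanced labelings simultaneously. A stronger norm estimate, stated in~\cite{KR15} without proof, would give the lower bound $d^{-p}$ in the range $n\le d^{p/2}$.

The global spectrum of inner-product kernel matrices with $n\asymp d^p$ is known for several data distributions; see, for example, Misiakiewicz~\cite{Mis22}. Linear independence of the monomial features of random Boolean points is studied by Abbe, Shpilka and Wigderson~\cite{ASW15} and by Luh~\cite{Luh26}. Lower tail bounds for the least singular value under anticoncentration assumptions are given by Mourtada~\cite{Mou22}. These results concern eigenvalues or rank. We need the position of the null space, with probability bounds that survive a union bound over exponentially many vectors.

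Reconstruction attacks go back to Dinur and Nissim~\cite{DN03}. Attribute privacy was formalized in~\cite{KRSU10} and studied for regression estimators in~\cite{KRS13}, and Muthukrishnan and Nikolov~\cite{MN12} related reconstruction by exhaustive search to discrepancy. Two recent papers recover the {\em points} rather than the labels. Barzilai \emph{et al.}\ \cite{BMG25} do so by querying a kernel model. Cairney-Leeming, Bombari and Mondelli~\cite{CBM26} find the privacy budget at which one point can be recovered from a private linear regression by an attacker who knows all other records.

All-or-nothing transitions are known for sparse regression with independent Gaussian measurements~\cite{GZ17,RXZ19} and for noiseless discrete channels with independent observations~\cite{NZ21}. As in those models, our threshold is where the information released equals the entropy of the secret. Here, however, the measurements are strongly dependent, are correlated with the secret, and may be perturbed adversarially. We borrow the sample compression idea of Littlestone and Warmuth~\cite{LW86}, Rudelson's method for sums of random positive operators~\cite{Rud99}, and Wyner's way of deducing secrecy from decodability~\cite{Wyn75}.

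\section{Preliminaries}
\paragraph{Notation.} Let $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. For $\z\in\R^n$, the projection of $\z$ orthogonal to the all-ones vector $\one$ is $\z^\circ$. Logarithms and mutual information $I(\cdot\,;\cdot)$ are in base two. Positive constants $C,c$ may change from line to line. They depend only on the degree $p$ and the number $M$ in Definition~\ref{def:mu}, and in Section~\ref{sec:private} also on the numbers $q,H_0$ introduced there. We assume throughout that $d$ exceeds such a constant.

\subsection{Background on Polynomial Kernels}
Fix an integer $p\ge1$, and let $\kappa(\x,\x')=(a\langle\x,\x'\rangle+b)^p$ with $0<b\le ad$. Let $\PPP_k$ be the space of polynomials on $\R^d$ of degree at most $k$. Its dimension is $N_k=\binom{d+k}{k}$. Write $X=(\x_1,\dots,\x_n)$ and $P(X)=(P(\x_1),\dots,P(\x_n))$, and set
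\[ V_k=\{P(X):P\in\PPP_k\},\qquad N=N_p,\qquad D=(ad)^p,\qquad m=(n-N)_+,\qquad \delta=m/n. \]
The binomial theorem gives $K=\Phi\Phi^\top$, where the columns of $\Phi$ are positive multiples of the monomials of degree at most $p$, evaluated on $X$. Hence the range of $K$ is $V_p$. Let $Q$ be the orthogonal projection onto $\ker K$, so that $\|Q\z\|=\dist(\z,V_p)$. If the points are independent and have a density, then $Q$ has rank $m$ almost surely.

\subsection{Background on Log-concave Random Vectors}
\begin{definition}[Well-conditioned Distribution]\label{def:mu}
A centered distribution $\mu$ on $\R^d$ is well-conditioned, with constant $M$, if it has a density $e^{-U}$ with $U\in C^2$ and $M^{-1}\Id_d\preceq\nabla^2U\preceq M\Id_d$.
\end{definition}
From now on $\x,\x_1,\dots,\x_n$ are independent with such a distribution. The standard Gaussian is one example. Put
\[ \|P\|_\mu^2=\E P(\x)^2,\qquad \sigma(P)^2=\E\|\nabla P(\x)\|^2. \]
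The Poincar\'e inequality $\Var P(\x)\le M\sigma(P)^2$ holds, as does the tail bound $\Pr[\|\x\|\ge C\sqrt d+t]\le e^{-ct^2}$; see~\cite{BGL14}. We use three further known results.

\begin{claim}[Carbery and Wright~\cite{CW01}]\label{cl:cw}
If $R$ is a nonzero polynomial of degree at most $2p$, then $\Pr[\,|R(\x)|\le s\,\E|R(\x)|\,]\le Cs^{1/(2p)}$ for all $s>0$, and $\E|R(\x)|^5\le C\|R\|_\mu^5$.
\end{claim}

\begin{claim}[{Tikhomirov~\cite[Corollary 2]{Tik18}}]\label{cl:tik}
Let $\phi_1,\dots,\phi_n$ be i.i.d.\ centered isotropic vectors in $\R^r$, with $n\ge2r$ and $\E|\langle\phi_1,\vv\rangle|^5\le B$ for all unit $\vv$. With probability at least $1-1/r$, we have $\|\sum_i\phi_i\phi_i^\top\|\le C_B(n+\max_i\|\phi_i\|^2)$, where $C_B$ depends only on $B$.
\end{claim}

\begin{claim}[{Spielman and Srivastava~\cite[Theorem 2]{SS12}}]\label{cl:ss}
Let $Q$ be an orthogonal projection of rank $m\ge1$ in $\R^n$, and let $0<\theta<1$. There is a set $T\subseteq[n]$ with $\lfloor(1-\theta)^2m\rfloor\le|T|\le m$ such that $\|Q\vv\|\ge\theta\sqrt{m/n}\,\|\vv\|$ for all $\vv$ supported on $T$.
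\end{claim}

The next lemma collects consequences of integration by parts. The device in Part~c) is familiar from Malliavin calculus (see, e.g.,~\cite{NP13}). Let $\LLL=\Delta-\langle\nabla U,\nabla\rangle$, so that $\E\langle\nabla f,\nabla P\rangle=-\E[f\,\LLL P]$. There are no boundary terms, because $e^{-U}$ has Gaussian decay and $\nabla U$ grows at most linearly.

\begin{lemma}\label{lem:poly}
Let $P\in\PPP_k$ with $k\le p$.
\begin{enumerate}
\item[a)] $\|\LLL P\|_\mu^2\le kM\sigma(P)^2$ and $\sigma(P)^2\le kM\|P\|_\mu^2$. Consequently, $\E\|\nabla^lP\|_F^2\le C\|P\|_\mu^2$ for all $l$.
\item[b)] $P(\vv)^2\le C(d+\|\vv\|^2)^k\|P\|_\mu^2$ for all $\vv\in\R^d$.
\item[c)] If $\sigma(P)=1$, then $\Pr[\,|P(\x)-t|\le\zeta,\ \|\nabla P(\x)\|\ge\eta\,]\le C\zeta/\eta^2$ for all $t\in\R$ and $\zeta,\eta>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part~a) is trivial for $k=0$. If it holds in degree $k-1$, then Bochner's identity gives
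\[ \|\LLL P\|_\mu^2=\sum_{j=1}^d\sigma(\partial_jP)^2+\E\langle\nabla^2U\,\nabla P,\nabla P\rangle\le(k-1)M\sigma(P)^2+M\sigma(P)^2. \]
Therefore $\sigma(P)^2=-\E[P\,\LLL P]\le\sqrt{kM}\,\sigma(P)\|P\|_\mu$, which completes the induction. The bound on higher derivatives follows by iteration.

For Part~b), average the Taylor expansion at $\x$ to get $P(\vv)=\sum_{l\le k}\E\langle\nabla^lP(\x),(\vv-\x)^{\otimes l}\rangle/l!$. Now use the Cauchy--Schwarz inequality, Part~a), and $\E\|\vv-\x\|^{2l}\le C(d+\|\vv\|^2)^l$.

For Part~c), let $f=\max\{-\zeta,\min\{\zeta,P-t\}\}$. Then
\[ \E\left[\|\nabla P\|^2\,1_{\{|P-t|\le\zeta\}}\right]=\E\langle\nabla f,\nabla P\rangle=-\E[f\,\LLL P]\le\zeta\sqrt{kM}.\qedhere \]
\end{proof}

\section{Null Space of Random Kernel Matrices}
We begin with two lemmas that hold for all polynomials simultaneously. The first bounds their values on the sample from above.

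\begin{lemma}\label{lem:upper}
With probability at least $1-C/d$, for all $k\le p$ and $P\in\PPP_k$,
\[ \|P(X)\|^2\le C(n+d^k)\|P\|_\mu^2. \]
\end{lemma}
\begin{proof}
Constants satisfy the bound, so it suffices to treat mean zero polynomials and $k\ge1$. Let $\phi$ list an orthonormal basis of the mean zero polynomials in $\PPP_k$. Then $\phi(\x)$ is centered and isotropic in dimension $N_k-1\ge d$, and its marginals have bounded fifth moments by Claim~\ref{cl:cw}. Enlarge the sample to $n'=\max\{n,2N_k\}$ points. With probability at least $1-1/d$, all of them satisfy $\|\x_i\|^2\le C(d+\log n')$. Lemma~\ref{lem:poly}b) then gives $\|\phi(\x_i)\|^2\le C(d+\log n')^k\le Cn'$, and Claim~\ref{cl:tik} finishes the proof.
\end{proof}

A nonzero polynomial can vanish at $N-1$ sample points, which may be almost all of them. The second lemma shows that its gradient cannot behave in this way.

\begin{lemma}\label{lem:grad}
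Let $n\ge N$ and $0<\eta\le1$. With probability at least $1-Cd^{-1/5}$, every $P\in\PPP_p$ satisfies
\[ \big|\{i:\|\nabla P(\x_i)\|<\eta\,\sigma(P)\}\big|\le\big(C\eta^{1/p}+\eta^{-2}d^{-1/4}\big)n. \]
\end{lemma}
\begin{proof}
The space $\PPP_p$ modulo constants is Euclidean under the norm $\sigma$. Let $B_i$ be the positive operator on it with quadratic form $\|\nabla P(\x_i)\|^2$. Then $\E B_i$ is the identity. Applying Lemma~\ref{lem:poly}b) to each partial derivative gives $\|B_i\|\le C(d+\|\x_i\|^2)^{p-1}$. Since $n\ge d^p/p!$,
\[ \E\max_i\|B_i\|\le C(d+\log n)^{p-1}\le Cn^{1-1/p}\le Cn/d. \]
Let $\Gamma=\E\|\sum_i\varepsilon_iB_i\|$, where the $\varepsilon_i$ are independent random signs. We bound $\Gamma$ as in~\cite{Rud99}. By symmetrization, $\E\|\sum_iB_i\|\le n+2\Gamma$. The noncommutative Khintchine inequality gives
\[ \Gamma\le C\sqrt{\log N}\;\E\Big\|\sum_iB_i^2\Big\|^{1/2}\le C\Big(\log d\cdot\E\max_i\|B_i\|\cdot\E\Big\|\sum_iB_i\Big\|\Big)^{1/2}\le C\Big(\frac{n\log d}{d}\,(n+2\Gamma)\Big)^{1/2}. \]
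Hence $\Gamma\le Cn\sqrt{(\log d)/d}$.

The function $\psi(s)=\min\{1,(2-s/\eta^2)_+\}$ is $\eta^{-2}$-Lipschitz. Symmetrization and the contraction principle~\cite[Theorem 4.12]{LT91}, applied to $\psi-1$, yield
\[ \E\sup_{\sigma(P)=1}\Big|\frac1n\sum_i\psi(\|\nabla P(\x_i)\|^2)-\E\,\psi(\|\nabla P(\x)\|^2)\Big|\le\frac{4\Gamma}{\eta^2n}. \]
By Markov's inequality, the supremum is at most $\eta^{-2}d^{-1/4}$ with the required probability. If $\sigma(P)=1$, then $\|\nabla P\|^2$ is a nonnegative polynomial with mean one, so $\E\,\psi(\|\nabla P\|^2)\le\Pr[\|\nabla P\|^2\le2\eta^2]\le C\eta^{1/p}$ by Claim~\ref{cl:cw}. The lemma follows because $\psi\ge0$ and $\psi=1$ on $[0,\eta^2]$.
\end{proof}

\paragraph{Small Ball Estimate.} Since $Q\one=0$, we compare $\|Q\z\|$ with $\|\z^\circ\|$. Call a random vector $\z\in\R^n$ {\em admissible} if the pairs $(\x_i,z_i)$ are independent and each $z_i$ takes values in a deterministic set $Z_i$ of at most three numbers. The entry $z_i$ may depend on $\x_i$ in any way. Every deterministic vector is admissible.

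The idea is to hold out nearly $m$ points and fit a polynomial to $\z$ on the others. If $Q\z$ is short, then for some choice of the held-out set, the fit predicts the held-out values very accurately. For any fixed choice, this is a coincidence of many independent events.

\begin{theorem}\label{thm:null}
Let $n>N$ and $0<\gamma\le1/2$, and assume $\gamma\delta\ge d^{-1/(13p)}$. There is an event $\EEE$, determined by $X$ and of probability at least $1-Cd^{-1/5}$, such that for every admissible $\z$ and every $\epsilon>0$,
\[ \Pr\big[\,\EEE\mbox{ and }\|Q\z\|<\epsilon\|\z^\circ\|\,\big]\le\left(\frac{C\epsilon}{(\gamma\delta)^{2p+3}}\right)^{(1-\gamma)m}. \]
\end{theorem}
\begin{proof}
Put $\eta=c_0(\gamma\delta)^p$ for a small constant $c_0$, and let $\EEE$ be the event on which the conclusions of Lemmas~\ref{lem:upper} and~\ref{lem:grad} hold. Since $(\gamma\delta)^{2p+1}\ge d^{-3/13}$ and $3/13<1/4$, the bound in Lemma~\ref{lem:grad} is at most $\gamma\delta n/4=\gamma m/4$. Also $\gamma m\ge4$. We may assume $\epsilon\le c(\gamma\delta)^{2p+3}$, as otherwise there is nothing to prove.

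For each $T\subseteq[n]$, let $P_T\in\PPP_p$ minimize $\sum_{i\notin T}(z_i-P(\x_i))^2$. If there are several minimizers, take the one with least $\|\cdot\|_\mu$. Thus $P_T$ is a function of the pairs indexed outside $T$.

Suppose that $\EEE$ holds and $\|Q\z\|<\epsilon\|\z^\circ\|$. Choose $T$ by Claim~\ref{cl:ss} with $\theta=\gamma/8$, so that $(1-\gamma/2)m\le|T|\le m$. Split the residual $\rr=\z-P_T(X)$ as $\rr'+\rr''$, with $\rr'$ supported on $T$ and $\rr''$ outside it. The least squares fit on all $n$ points is a competitor in the definition of $P_T$, so $\|\rr''\|\le\|Q\z\|$. Since $Q\rr=Q\z$, we get $\|Q\rr'\|\le2\|Q\z\|$. By the choice of $T$,
\[ \|\rr\|\le\frac{17}{\gamma\sqrt\delta}\|Q\z\|\le\frac{17\epsilon}{\gamma\sqrt\delta}\|\z^\circ\|\le\frac12\|\z^\circ\|. \]
Lemma~\ref{lem:upper}, applied to $P_T$ minus its mean under $\mu$, and the Poincar\'e inequality now give
\[ 0<\|\z^\circ\|\le2\|P_T(X)^\circ\|\le C\sqrt n\,\sigma(P_T). \]
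Hence $\|\rr\|^2\le C\epsilon^2n\,\sigma(P_T)^2/(\gamma^2\delta)$. Let $\zeta=C_0\epsilon/(\gamma^{3/2}\delta)$ for a large constant $C_0$. Then at most $\gamma m/4$ entries of $\rr$ exceed $\zeta\sigma(P_T)$ in absolute value. Discard these indices from $T$, along with the at most $\gamma m/4$ indices at which the gradient of $P_T$ is small. What remains is a set $T'\subseteq T$ with $|T'|\ge(1-\gamma)m$ such that
\begin{equation}\label{eq:witness}
\sigma(P_T)>0,\qquad \dist(P_T(\x_i),Z_i)\le\zeta\sigma(P_T)\quad\mbox{and}\quad\|\nabla P_T(\x_i)\|\ge\eta\,\sigma(P_T)\quad\mbox{for all }i\in T'.
\end{equation}

It remains to bound the probability that~\eqref{eq:witness} holds for some $T'\subseteq T$ with $|T|\le m$ and $|T'|\ge(1-\gamma)m$. There are at most $2^m\sum_{j\le m}\binom nj\le(2e/\delta)^m$ such pairs of sets. Fix one, and condition on $(\x_i,z_i)_{i\notin T}$. The polynomial $P_T$ is then fixed, while the points indexed by $T'$ are still independent with law $\mu$. By Lemma~\ref{lem:poly}c), each of them satisfies~\eqref{eq:witness} with probability at most $C\zeta/\eta^2\le1$. Since $m\le2(1-\gamma)m$, the total probability is at most
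\[ \Big(\frac{2e}{\delta}\Big)^m\Big(\frac{C\zeta}{\eta^2}\Big)^{(1-\gamma)m}\le\Big(\frac{C\zeta}{\delta^2\eta^2}\Big)^{(1-\gamma)m}\le\left(\frac{C\epsilon}{(\gamma\delta)^{2p+3}}\right)^{(1-\gamma)m}.\qedhere \]
\end{proof}

\begin{remark}
The exponent cannot exceed $m$. If $\z$ is a uniformly random unit vector in $\one^\perp$, independent of $X$, then given $X$ the variable $\|Q\z\|^2$ has the $\mathrm{Beta}(m/2,(N-1)/2)$ distribution. It is below $\epsilon^2\le1$ with probability at least $\epsilon^m$. So for some deterministic $\z$, the probability in the theorem is at least $\epsilon^m/2$.
\end{remark}

\paragraph{Nonzero Eigenvalues.} We also need to know that few eigenvalues of $K$, apart from the $m$ zeros, are much smaller than $D$. A crude bound by standard methods suffices.

\begin{lemma}\label{lem:small}
For every $s>0$, the expected number of eigenvalues of $K$ in the interval $(0,sD)$ is at most $Cn\,(s^{1/(2p+2)}+1/d)$.
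\end{lemma}
\begin{proof}
The symmetric tensors of order $p$ form a space of dimension $N'=Nd/(d+p)$. For such a tensor $W$, the $p$th derivative of $\langle W,\x^{\otimes p}\rangle$ is $p!\,W$. Lemma~\ref{lem:poly}a) therefore gives $\E\langle W,\x^{\otimes p}\rangle^2\ge c\|W\|_F^2$.

Let $1/d\le\gamma\le1/2$ and $r=\min\{n,\lceil(1-\gamma)N'\rceil\}$. Then $n-r\le m+C\gamma n$. Consider the tensors $\x_i^{\otimes p}$ for $i\le r$. Conditionally on the other points, the squared distance from $\x_i^{\otimes p}$ to the span of the other $r-1$ tensors is a polynomial of degree $2p$ in $\x_i$. Its mean is at least $c\gamma N'$, because that span has codimension at least $\gamma N'$. By Claim~\ref{cl:cw}, it is less than $\theta=c\gamma^{2p+1}N'$ with probability at most $C\gamma$.

Delete the tensors for which this happens, and let $G$ be the Gram matrix of the rest. Each diagonal entry of $G^{-1}$ is the inverse squared distance from one remaining tensor to the span of the others (see, e.g.,~\cite{TV10}). Thus $\tr G^{-1}\le r/\theta$, and at most $\gamma r$ eigenvalues of $G$ are less than $\gamma\theta$. The corresponding principal submatrix of $K$ dominates $a^pG$, and $a^p\gamma\theta\ge c_1\gamma^{2p+2}D$ for a constant $c_1$. By interlacing, the expected number of eigenvalues of $K$ below $c_1\gamma^{2p+2}D$ is at most $m+C\gamma n$. Exactly $m$ of them are zero. Take $\gamma=\max\{1/d,(s/c_1)^{1/(2p+2)}\}$; if this exceeds $1/2$, the lemma is trivial.
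\end{proof}

\section{Application: The Noise Threshold for Kernel Ridge Regression Coefficients}\label{sec:private}
The database consists of $n\ge d$ independent, identically distributed records $(\x_i,y_i)$. The point $\x_i\sim\mu$ is public. The bit $y_i$ is sensitive, and has an arbitrary conditional distribution $\pi(\cdot\,|\,\x_i)$, which the attacker may know. Let $H=-\E\log\pi(y_i\,|\,\x_i)\le1$. We assume that
\begin{equation}\label{eq:assume}
H\ge H_0\qquad\mbox{and}\qquad\lambda\ge Dd^{-q}
\end{equation}
for fixed numbers $H_0>0$ and $q\ge1$. This covers constant $a,b,\lambda$, and also the normalization $a=1/d$, $b=1$ with a polynomially small ridge. Write $A=(K+\lambda\Id_n)^{-1}$, so that $\alpha^\star=A\y$. The threshold~\eqref{eq:star} is $\beta^\star=1/(D+\lambda)+2^{-H/\delta}/\lambda$.

\begin{definition}[Accuracy and Leakage]
A vector $\tilde\alpha$ is $\beta$-accurate if $\|\tilde\alpha-\alpha^\star\|_\infty\le\beta$. The leakage of a mechanism that releases $\tilde\alpha$ is $\max_iI(y_i;\tilde\alpha\,|\,X)$.
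\end{definition}
If the leakage is $\iota$, then by Pinsker's inequality no attacker guesses a given label with probability more than $\sqrt\iota$ above that of the best guess based on $X$ alone. That guess is wrong with probability at least $c$, since $H\ge H_0$. So vanishing leakage rules out the reconstruction of a $1-o(1)$ fraction of the labels, which is the privacy violation considered in~\cite{KRSU10,KR15}.

\paragraph{Reconstruction Attack.} Algorithm~\ref{alg:attack} returns the most likely labeling that is consistent with the release. The attack proper has $J=[n]$. The version in which some labels are known will be used in the proof of privacy.

\begin{algorithm}[h]
\caption{Reconstruction from $\beta$-accurate Coefficients}\label{alg:attack}
\textbf{Input:} $X$, $\lambda$, $\beta$, $\pi$, a $\beta$-accurate vector $\tilde\alpha$, a set $J\subseteq[n]$, and the labels outside $J$.
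\begin{algorithmic}[1]
\STATE List all $\w\in\{0,1\}^n$ that agree with $\y$ outside $J$ and satisfy $\|A\w-\tilde\alpha\|_\infty\le\beta$.
\STATE \textbf{Return} a listed vector that maximizes $\pi_J(\w)=\prod_{i\in J}\pi(w_i\,|\,\x_i)$.
\end{algorithmic}
\end{algorithm}

The entropy of $y_i$ is at least $H_0$, so $\E y_i\in[2\rho,1-2\rho]$ for a constant $\rho>0$. Call $\y$ {\em balanced} if it has at least $\rho n$ zeros and at least $\rho n$ ones. This holds with probability at least $1-2e^{-cn}$.

The true $\y$ is always listed. Suppose that $\y$ is balanced and that some $\w\ne\y$ is also listed. Put $\z=\y-\w\in\{-1,0,1\}^n$ and $\uu=A\z$, so that $\|\uu\|_\infty\le2\beta$. Each of the values $1$ and $-1$ occurs in $\z$ at most $\min\{(1-\rho)n,\|\z\|^2\}$ times. Hence $\langle\z,\one\rangle^2\le(1-\rho)n\|\z\|^2$, that is,
\begin{equation}\label{eq:bal}
\|\z^\circ\|^2\ge\rho\|\z\|^2>0.
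\end{equation}
From $\z=K\uu+\lambda\uu$ we obtain
\begin{equation}\label{eq:energy}
Q\z=\lambda Q\uu\qquad\mbox{and}\qquad\uu^\top K\uu+\lambda\|\uu\|^2=\langle\uu,\z\rangle\le2\beta\|\z\|^2.
\end{equation}
The next two lemmas correspond to the two terms of $\beta^\star$.

\begin{lemma}\label{lem:first}
Let $\beta\le c/(D+\lambda)$. With probability at least $1-Cd^{-1/5}$ over $X$, for every balanced $\y$ and every $\beta$-accurate $\tilde\alpha$, the only vector listed by Algorithm~\ref{alg:attack} is $\y$.
\end{lemma}
\begin{proof}
Work on the event of Lemma~\ref{lem:upper}, and let $\z,\uu$ be as above. Let $k$ be the largest integer in $\{0,\dots,p\}$ with $2N_k\le n$. We show that $\z$ is close to $V_k$.

Let $P=\sum_iu_i\kappa(\cdot,\x_i)$, so that $K\uu=P(X)$. Put $\kappa_l=\binom pla^lb^{p-l}$ and $W_l=\sqrt{\kappa_l}\sum_iu_i\x_i^{\otimes l}$. Then
\[ P(\vv)=\sum_{l=0}^p\sqrt{\kappa_l}\,\langle W_l,\vv^{\otimes l}\rangle,\qquad\sum_l\|W_l\|_F^2=\uu^\top K\uu,\qquad\kappa_l\le2^pDd^{-l}, \]
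where the last inequality uses $b\le ad$. Hence $\|\nabla^jP(\vv)\|_F\le C\sum_{l\ge j}\sqrt{\kappa_l}\,\|W_l\|_F\|\vv\|^{l-j}$, and
\[ \int\|\nabla^jP\|_F^2\,d\mu\le CDd^{-j}\,\uu^\top K\uu. \]
Write $P=P_0+\dots+P_p$, where $P_j\in\PPP_j$ is orthogonal to $\PPP_{j-1}$ in $L^2(\mu)$. For $j\ge1$, choose $R\in\PPP_{j-1}$ such that all derivatives of $P-R$ of order less than $j$ have mean zero. This is a triangular linear system for the coefficients of $R$. Applying the Poincar\'e inequality $j$ times gives
\[ \|P_j\|_\mu^2\le\|P-R\|_\mu^2\le CDd^{-j}\,\uu^\top K\uu. \]
If $k<j\le p$, then $n<2N_j\le Cd^j$, and Lemma~\ref{lem:upper} gives $\|P_j(X)\|^2\le CD\,\uu^\top K\uu$. By~\eqref{eq:bal} and~\eqref{eq:energy},
\[ \dist(\z,V_k)^2\le\Big\|\lambda\uu+\sum_{j>k}P_j(X)\Big\|^2\le C(D+\lambda)\beta\,\|\z^\circ\|^2<\epsilon^2\|\z^\circ\|^2, \]
where $\epsilon$ can be made any small constant by the choice of $c$.

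For $k=0$ this is impossible, as $\dist(\z,V_0)=\|\z^\circ\|$. For $k\ge1$, apply Theorem~\ref{thm:null} in degree $k$ with $\gamma=1/2$, noting that $n-N_k\ge n/2$. The probability that $\EEE$ holds and some $\z\in\{-1,0,1\}^n$ satisfies the last display is at most $3^n(C\epsilon)^{n/4}\le2^{-n}$.
\end{proof}

\begin{lemma}\label{lem:second}
Let $\delta\ge(\log d)^{-2}$, and fix $J\subseteq[n]$ with $|J|=\ell$. There is a constant $c_2$ such that if
\[ \lambda\beta\le c_2\,\delta^{8p+16}\,2^{-\ell H/m}, \]
then with probability at least $1-Cd^{-1/5}$ over the database, Algorithm~\ref{alg:attack} returns $\y$ for every $\beta$-accurate $\tilde\alpha$.
\end{lemma}
\begin{proof}
Take $\gamma=\delta/2$ in Theorem~\ref{thm:null}. Its bound becomes $(C\epsilon\delta^{-4p-6})^{(1-\delta/2)m}$. The variables $-\log\pi(y_i\,|\,\x_i)$ are independent, with mean $H$ and bounded variance. By Chebyshev's inequality, $\pi_J(\y)\ge2^{-\ell H-m}$ except with probability $C\ell/m^2\le Cd^{-1/5}$. Suppose that this holds, that $\y$ is balanced, that $\EEE$ holds, and that the algorithm returns $\w\ne\y$. We distinguish two cases according to the number $\|\z\|^2$ of errors, where $\z=\y-\w$.

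First suppose $\|\z\|^2\le m$. By~\eqref{eq:bal} and~\eqref{eq:energy}, $\|Q\z\|\le\lambda\|\uu\|<C\sqrt{\lambda\beta}\,\|\z^\circ\|$. At most $(2e/\delta)^m$ vectors in $\{-1,0,1\}^n$ have $m$ or fewer nonzero entries. So for small $c_2$, this case has probability at most
\[ (2e/\delta)^m\big(C\sqrt{c_2}\,\delta^2\big)^{m/2}\le2^{-m}. \]

Now suppose $\|\z\|^2>m$. Then $\|Q\z\|\le2\lambda\beta\sqrt n<\epsilon\|\z^\circ\|$ with $\epsilon=C\lambda\beta/\sqrt\delta$. Moreover, $\pi_J(\w)\ge\pi_J(\y)\ge2^{-\ell H-m}$. Form $\y'$ from $\y$ by resampling each label in $J$ independently from $\pi(\cdot\,|\,\x_i)$. Given any database for which the present case can occur, $\y'$ equals the offending $\w$ with probability at least $2^{-\ell H-m}$. The vector $\z'=\y-\y'$ is admissible. Hence this case has probability at most
\[ 2^{\ell H+m}\Pr\big[\,\EEE\mbox{ and }\|Q\z'\|<\epsilon\|(\z')^\circ\|\,\big]\le2^{\ell H+m}\big(Cc_2\,2^{-\ell H/m}\big)^{(1-\delta/2)m}\le2^{2m}(Cc_2)^{m/2}\le2^{-m}, \]
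where we used $\delta\ell H\le m$. Finally, $m\ge d/(\log d)^2$, so $2^{-m}\le d^{-1/5}$.
\end{proof}

\paragraph{A Matching Mechanism.} The mechanism releases $\tilde\alpha=\alpha^\star+\e$, where $\e$ is uniform on $[-\beta,\beta]^n$ and independent of the database. Its output is always $\beta$-accurate. We first bound the total information that it reveals.

\begin{lemma}\label{lem:total}
If $\beta\ge L/(D+\lambda)$ with $L\ge1$, then for every $0<t\le1$,
\[ I(\y;\tilde\alpha\,|\,X)\le\frac m2\log\Big(1+\frac1{(t\lambda\beta)^2}\Big)+Cn\,(tL)^{-c}+2tn. \]
\end{lemma}
\begin{proof}
Fix $X$, and let $\omega_1,\dots,\omega_n$ be the eigenvalues of $K$. Let $\alpha'=\alpha^\star+t\beta\g$, where $\g$ is an independent standard Gaussian vector. Then
\[ I(\y;\tilde\alpha)\le I(\y;\alpha')+I(\y;\tilde\alpha\,|\,\alpha'). \]
Let $h$ denote differential entropy. The second term is
\[ h(\tilde\alpha\,|\,\alpha')-h(\e)\le h(\e-t\beta\g)-h(\e)=n\,(h(v+tg)-1), \]
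where $v$ is uniform on $[-1,1]$ and $g$ is an independent standard normal variable. Bound $h(v+tg)$ by the cross entropy with the density $s\mapsto e^{-(|s|-1)_+/t}/(2+2t)$. Since $\E(|v+tg|-1)_+\le t^2/4$, this gives $h(v+tg)-1\le\log(1+t)+(t/4)\log e\le2t$.

The covariance of $\alpha^\star$ is dominated by $A^2$. The Gaussian maximum entropy bound therefore gives
\[ I(\y;\alpha')\le\frac12\sum_{j=1}^n\log\Big(1+\frac1{(t\beta(\omega_j+\lambda))^2}\Big). \]
The $m$ zero eigenvalues produce the first term in the lemma. For the others, put $s_j=(\omega_j+\lambda)/(D+\lambda)$. By~\eqref{eq:assume}, $s_j\ge d^{-q}/2$. Also, $s_j<s\le1$ implies $\omega_j<sD$. Since $1/d\le(2s)^{1/q}$ for $s\ge d^{-q}/2$, Lemma~\ref{lem:small} shows that
\[ \E\,|\{j:\omega_j>0,\ s_j<s\}|\le Cns^{2\nu}\quad\mbox{for all }s>0,\qquad\mbox{where }2\nu=\min\{1/q,\,1/(2p+2)\}. \]
Integrating, $\E\sum_{\omega_j>0}s_j^{-\nu}\le Cn$. Finally, $\log(1+s^{-2})\le Cs^{-\nu}$ for all $s>0$, and $t\beta(\omega_j+\lambda)\ge tLs_j$. So the nonzero eigenvalues contribute at most $Cn(tL)^{-\nu}$ on average over $X$.
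\end{proof}

Just above the threshold, this bound can be a constant fraction of the entropy $nH$ of the labels, so it does not by itself give privacy. We use Lemma~\ref{lem:second} a second time to show that almost none of this information concerns individual labels.

\begin{theorem}\label{thm:main}
Let the points be drawn from a well-conditioned distribution, let $n\ge d$ and $0<b\le ad$, and assume~\eqref{eq:assume}. Let $\beta^\star$ be given by~\eqref{eq:star}.
\begin{enumerate}
\item[1)] If $\beta\le\beta^\star/(\log d)^C$, then with probability at least $1-Cd^{-1/5}$ over the database, Algorithm~\ref{alg:attack} with $J=[n]$ recovers $\y$ exactly from every $\beta$-accurate vector.
\item[2)] If $\beta\ge L\beta^\star$ with $2\le L\le d$, then adding uniform noise on $[-\beta,\beta]^n$ has leakage at most
\[ C\,\frac{\log\log d}{\log L}. \]
\item[3)] If $n\le N$ or $n\ge2N$, then Part~1) holds for $\beta\le c\beta^\star$, and the leakage in Part~2) is at most $CL^{-c}$.
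\end{enumerate}
\end{theorem}
\begin{proof}
For Part~1), if the first term of $\beta^\star$ is at least the second, use Lemma~\ref{lem:first}. Otherwise $2^{-H/\delta}>\lambda/(D+\lambda)\ge d^{-q}/2$, so $\delta\ge c/\log d$. Then Lemma~\ref{lem:second} applies with $\ell=n$.

For Part~2), note that $\iota=I(y_i;\tilde\alpha\,|\,X)$ does not depend on $i$, by symmetry. The labels are independent given $X$, so
\begin{equation}\label{eq:super}
|S|\,\iota\le I(\y_S;\tilde\alpha\,|\,X)\qquad\mbox{for every }S\subseteq[n].
\end{equation}
Put $\Lambda=\log d$. Since $\iota\le1$, we may assume $L\ge\Lambda^{C_1}$ for a large constant $C_1$. Let $B=(\log(1/\lambda\beta))_+$. Lemma~\ref{lem:total} with $t=\Lambda^{-2}$ gives
\begin{equation}\label{eq:total}
I(\y;\tilde\alpha\,|\,X)\le\frac m2\log\Big(1+\frac{\Lambda^4}{(\lambda\beta)^2}\Big)+\frac{Cn}{\Lambda^2}\le mB+Cm\log\Lambda+\frac{Cn}{\Lambda^2}.
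\end{equation}
We have $B\le C\Lambda$, because $\lambda\beta\ge d^{-q}$. So if $\delta\le\Lambda^{-2}$, the right side is at most $Cn/\Lambda$. If $\delta\ge2/\log L$, then $\lambda\beta\ge L\,2^{-1/\delta}\ge\sqrt L$, and the middle expression is at most $Cn/\Lambda^2$. In either case,~\eqref{eq:super} with $S=[n]$ gives $\iota\le C/\Lambda\le C/\log L$.

There remains the case $\Lambda^{-2}<\delta<2/\log L$. Choose $C_2$ such that $\Lambda^{-C_2}\le c_2\delta^{8p+16}$ throughout this range, and put
\[ \ell=\lfloor m\,(B-C_2\log\Lambda)_+/H\rfloor. \]
Since $B\le(H/\delta-\log L)_+$ and $H\le1$, we have $\ell\le(n-m\log L)_+$. Split $[n]$ into a set $J$ of size $\ell$ and its complement $S$. Then
\[ |S|\ge\min\{n,\,m\log L\}\ge\tfrac12\,m\log L. \]
If $\ell\ge1$, then $\lambda\beta=2^{-B}\le\Lambda^{-C_2}2^{-\ell H/m}$. By Lemma~\ref{lem:second}, $\y_J$ can then be recovered from $(X,\y_S,\tilde\alpha)$ with probability at least $1-Cd^{-1/5}$. Its entropy given $(X,\y_S)$ is $\ell H$. Fano's inequality and the bound $m\ge n/\Lambda^2$ give
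\[ I(\y_J;\tilde\alpha\,|\,X,\y_S)\ge\ell H-1-Cd^{-1/5}n\ge mB-Cm\log\Lambda. \]
Both inequalities also hold when $\ell=0$. Subtracting this from~\eqref{eq:total} and using the chain rule, we get
\[ I(\y_S;\tilde\alpha\,|\,X)\le Cm\log\Lambda. \]
Now~\eqref{eq:super} gives $\iota\le C\log\Lambda/\log L$.

For Part~3), if $n\le N$, then $\beta^\star=1/(D+\lambda)$ and Lemma~\ref{lem:first} applies. If $n\ge2N$, then $\delta\ge1/2$ and $1/4\le\lambda\beta^\star\le2$, and Lemma~\ref{lem:second} applies with $\ell=n$. In both cases, Lemma~\ref{lem:total} with $t=L^{-1/2}$ gives $I(\y;\tilde\alpha\,|\,X)\le CnL^{-c}$, and~\eqref{eq:super} finishes the proof.
\end{proof}

\begin{remark}
The attack has a version with no assumption on the distribution of the labels. In the second case of Lemma~\ref{lem:second}, take a union bound over all $3^n$ vectors $\z$ instead of resampling. Then Part~1), with $H$ replaced by $\log3$ in~\eqref{eq:star}, holds simultaneously for all balanced $\y$ (for any fixed $\rho>0$), and the list in Algorithm~\ref{alg:attack} has one element. For $n\le N$ and $n\ge2N$, this changes only the constants. We do not know whether $\log3$ is optimal for worst-case labels in the range between.
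\end{remark}

\begin{remark}
As in~\cite{KR15}, accuracy is measured on the coefficients. The component $Q\alpha^\star$, which causes the second term of~\eqref{eq:star}, has no effect on the fitted function $\sum_i\alpha^\star_i\kappa(\cdot,\x_i)$. Also, Part~2) is not a differential privacy guarantee. Its proof shows that in the transition range an attacker who already knows enough of the labels can recover the rest.
\end{remark}

\paragraph{Note on Efficient Attacks.} Relaxing $\{0,1\}^n$ to a cube, as in~\cite{DN03}, gives a linear program: find $\w\in[0,1]^n$ with $\|A\w-\tilde\alpha\|_\infty\le\beta$, and round its entries. The following bound needs no assumption on the kernel or the points.

\begin{proposition}\label{prop:lp}
Let $K$ be any positive semidefinite matrix, with eigenvalues $\omega_1,\dots,\omega_n$, and let $\lambda,\beta>0$. Let the labels be independent, with $\Pr[y_i=1]\in[\theta,1-\theta]$ for some $\theta>0$. For any $\beta$-accurate mechanism, the expected number of errors made by this attack is at most
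\[ \frac{3}{2\theta^2}\sum_{j=1}^n\min\{1,\ \beta(\omega_j+\lambda)\}. \]
\end{proposition}
\begin{proof}
Let $\z=\y-\w$, $\xi=2(\y-\E\y)$, and $G=\Id_n+A/\beta$. Since $\|\z\|_\infty\le1$ and $\|A\z\|_\infty\le2\beta$, we have $\z^\top G\z\le3\|\z\|_1$. Since $\w\in[0,1]^n$,
\[ \|\z\|_1=\langle2\y-\one,\z\rangle\le\langle\xi,\z\rangle+(1-2\theta)\|\z\|_1. \]
By the Cauchy--Schwarz inequality, $4\theta^2\|\z\|_1^2\le\langle\xi,\z\rangle^2\le3\|\z\|_1\,\xi^\top G^{-1}\xi$. Rounding makes at most $2\|\z\|_1$ errors. Finally, $\E\,\xi^\top G^{-1}\xi\le\tr G^{-1}\le\sum_j\min\{1,\beta(\omega_j+\lambda)\}$.
\end{proof}

For fixed $\theta$, the attack thus makes $o(n)$ errors whenever $\beta=o(1/(n^{-1}\tr K+\lambda))$. For the Gaussian kernel, this reads $\beta=o(1/(1+\lambda))$, for every bandwidth, dimension, and set of points. For the polynomial kernel, $\E\tr K\le CnD$ and $K$ has rank at most $N$, so the expected number of errors is at most
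\[ C\theta^{-2}\min\{n\beta(D+\lambda),\ N+n\beta\lambda\}. \]
This is $o(n)$ for all $\beta=o(\beta^\star)$ if $n\le N$ or $n/N\to\infty$. Whether a polynomial time attack can approach $\beta^\star$ when $n$ is slightly larger than $N$ is left open.

\end{document}
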